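\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\R}{\mathbf{R}}
\newcommand{\Pro}{\mathbf{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Sh}{\hat{\Sigma}}
\newcommand{\lk}{\lambda^k_{\max}}

\title{A short proof of optimal detection\\ for sparse principal components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the finite sample upper and lower
bounds of Berthet and Rigollet on the level at which a sparse principal
component can be detected. Both bounds come with better constants. The sparse
eigenvalue is controlled through the empirical variance in a single random
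direction, so that no net, comparison theorem or entropy inequality is needed.
The lower bound follows from a Gaussian integral, the binomial theorem and the
Cauchy--Schwarz inequality. A few more lines remove the logarithmic gap between
the two bounds, replacing the case analysis by which Cai, Ma and Wu first
removed it.
\end{abstract}

\noindent\textit{AMS subject classifications.} Primary 62H25; secondary 62C20,
60B20.

\noindent\textit{Key words.} Sparse principal component analysis, spiked
covariance model, minimax detection, random directions.

\section{Introduction}

In the sparse spiked covariance model, one observes $n$ Gaussian vectors in
$\R^p$ with covariance $I_p+\theta vv^\top$, where the unknown unit vector $v$
has at most $k$ nonzero entries. For which $\theta$ can such a sample be told
apart from white noise? The main theorem of \citet{BR}, hereafter BR, answers
this question in two parts. A test based on the $k$-sparse eigenvalue succeeds
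above a level of order $\sqrt{(k/n)\log(ep/k)}$ [BR, Theorem~4.1], and every
test fails below $\sqrt{(k/n)\log(1+Cp/k^2)}\wedge 2^{-1/2}$
[BR, Theorem~5.1]. We prove both parts, including their explicit constants. The
further results of BR on convex relaxations and planted cliques are not
discussed here.

The work in the upper bound is to pass from the empirical variance in one
direction to its maximum over a sphere. BR, following \citet{Ver}, do so with a
net. One constructs the net, bounds its size by a packing argument, shows that
it approximates the operator norm, and takes a union bound. One can instead
quote the singular value bound of \citet{DS}, which rests on Gaussian comparison
and concentration theorems. A third route, the closest to ours, is the
variational argument of \citet[Section~2.1]{Zhi}, which builds on work of Catoni
and coauthors. It applies the duality between entropy and exponential moments to
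a bilinear form, with uniform distributions on small balls inside a larger one.

Of these tools we keep only the ratio of the volumes of two balls. Draw one
sparse direction at random, independently of the data. Given the direction, its
empirical variance is a normalized $\chi^2$ variable. Given the data, it
captures half of the largest deviation with probability at least
$2\cdot3^{-k}/\binom pk$. Comparing the two statements proves the bound, with
$3ep/k$ where BR have $9ep/k$. Probing a norm with a random vector is an old
idea; see \citet{Dix}, \citet{Bar} and \citet{SST}. Our point is that in this
elementary form it suffices for the whole upper bound.

For the lower bound we keep the prior of BR and the second moment method
\citep{IS}. Here we only shorten the argument, by standard devices. Conditioning
on the latent factor turns the spike into a Gaussian shift, as in
\citet[Lemma~1]{BMVVX}, and removes the determinant, inverse and eigenvalue
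computations. Counting subsets gives the one case of the sampling inequality of
\citet{Hoe} that is needed, in place of negative association. The
Cauchy--Schwarz inequality, as in \citet[Proposition~2.5]{PWBM}, replaces the
inequalities between divergences.

The ratios $p/k$ and $p/k^2$ leave a gap, which was closed by \citet{CMW} with a
prior that has random signs. Their key estimate, Lemma~1 of that paper, is
proved separately in three ranges of $k$, by normal approximation and
truncation. Related estimates appear in \citet{BMVVX} and \citet{PWBM}. With the
same prior, we obtain the optimal rate for all $k$ from one chain of
inequalities. This argument and the treatment of the upper bound are the two
contributions of the paper. No cited result is used in any proof.

Section~\ref{sec:pb} sets up the problem. Sections~\ref{sec:up}
and~\ref{sec:low} prove the two parts of the theorem of BR.
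Section~\ref{sec:gap}, on which they do not depend, closes the gap. The Appendix
derives the usual $\chi^2$ tail bounds.

\medskip
\noindent\textsc{Notation.}
We write $|x|_2$ for the Euclidean norm and $\cB_0(k)$ for the set of unit
vectors of $\R^p$ with at most $k$ nonzero entries. For a symmetric matrix $A$,
$\|A\|$ is its operator norm and $A_S$ is its principal submatrix indexed by
$S$. A $k$-set is a subset of $\{1,\dots,p\}$ with $k$ elements. The symbols
$\wedge$ and $\vee$ stand for minimum and maximum. The letters $g,h$ denote
$\N(0,1)$ variables, independent of each other and of everything else. We use
two Gaussian integrals: for a standard Gaussian vector $Z$, a fixed vector $a$
and $s<1$,
\begin{equation}\label{eq:gauss}
\E\, e^{a^\top Z}=e^{|a|_2^2/2},\qquad \E\, e^{sg^2/2}=(1-s)^{-1/2}.
\end{equation}

\section{Statement of the detection problem}\label{sec:pb}

Fix integers $n\ge1$ and $1\le k\le p$, and real numbers $\theta>0$ and
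$\delta\in(0,1)$. From i.i.d.\ observations $X_1,\dots,X_n$, one must decide
between
\begin{align*}
H_0&:\ X_i\sim\Pro_0=\N(0,I_p),\\
H_1&:\ X_i\sim\Pro_v=\N(0,I_p+\theta vv^\top)\quad\text{for some }v\in\cB_0(k).
\end{align*}
The corresponding laws of the sample are $\Pro_0^n$ and $\Pro_v^n$, and $\E_0$
is the expectation under $H_0$. A test is a measurable function $\psi$ of the
sample with values in $\{0,1\}$. Its risk is
\[
r(\psi)=\Pro_0^n(\psi=1)\vee\sup_{v\in\cB_0(k)}\Pro_v^n(\psi=0).
\]
In the terminology of BR, $\psi$ discriminates between the hypotheses with
probability $1-\delta$ when $r(\psi)\le\delta$. The test statistic is the
$k$-sparse eigenvalue
\[
\lk(\Sh)=\max_{u\in\cB_0(k)}u^\top\Sh u,
\qquad\text{where }\Sh=\frac1n\sum_{i=1}^nX_iX_i^\top .
\]
Throughout, $Y$ denotes a variable with $nY\sim\chi^2_n$. If the observations
have covariance $\Sigma$ and $u$ is fixed, then $u^\top\Sh u$ has the law of
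$(u^\top\Sigma u)Y$.

\section{Detection by the sparse eigenvalue}\label{sec:up}

Fix any $t\ge k\log(3ep/k)+\log(1/\delta)$, and put
\[
\tau_0=1+4\sqrt{\frac tn}+4\frac tn,\qquad
\tau_1=(1+\theta)\biggl(1-2\sqrt{\frac{\log(1/\delta)}n}\biggr).
\]
The choice $t=k\log(9ep/k)+\log(1/\delta)$ gives exactly the statements of
[BR, Section~4].

\subsection{Deviation bounds from one direction}

Under the alternative it is enough, as in BR, to look along the spike.

\begin{prop}\label{prop:H1}
For every $v\in\cB_0(k)$, we have $\Pro_v^n(\lk(\Sh)\le\tau_1)\le\delta$.
\end{prop}

\begin{proof}
The statistic is at least $v^\top\Sh v$, which has the law of $(1+\theta)Y$.
Apply the lower tail bound of Lemma~\ref{lem:chi} with $x=\log(1/\delta)$.
\end{proof}

Under the null we look along a random direction.

\begin{lem}\label{lem:dir}
Let $A$ be a fixed symmetric $k\times k$ matrix, and let $U$ be uniform on the
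unit sphere of $\R^k$. Then $\Pro(|U^\top AU|\ge\|A\|/2)\ge2\cdot3^{-k}$.
\end{lem}

\begin{proof}
Let $w$ be a unit eigenvector whose eigenvalue satisfies $|\lambda|=\|A\|$.
Write $U=cw+y$ with $y\perp w$, so that $|y|_2^2=1-c^2$. Then
\[
|U^\top AU|=|\lambda c^2+y^\top Ay|\ge(2c^2-1)\|A\|,
\]
which is at least $\|A\|/2$ if $U$ is within an angle $\pi/6$ of $w$ or $-w$.
Realize $U$ as the direction of a uniform point in the ball of radius $3$ about
the origin. This ball contains the two disjoint unit balls centered at $\pm2w$.
Each has probability $3^{-k}$, and its points are within an angle
$\arcsin(1/2)=\pi/6$ of its center.
\end{proof}

\begin{prop}\label{prop:H0}
We have $\Pro_0^n(\lk(\Sh)>\tau_0)\le\delta$.
\end{prop}

\begin{proof}
Put $A=\Sh-I_p$ and $z=2\sqrt{t/n}+2t/n$, so that $\tau_0=1+2z$. Independently
of the data, draw a uniform $k$-set $S$ and then a uniform unit vector $V$
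supported on $S$.

If $\lk(\Sh)>\tau_0$, then $\|A_T\|>2z$ for some $k$-set $T$. Given such data,
$S=T$ with probability $1/\binom pk$, and Lemma~\ref{lem:dir} applies to $A_T$.
This gives the first inequality in
\[
\frac{2\cdot3^{-k}}{\binom pk}\;\Pro_0^n\bigl(\lk(\Sh)>\tau_0\bigr)
\le\Pro\bigl(|V^\top AV|>z\bigr)=\Pro\bigl(|Y-1|>z\bigr)\le2e^{-t}.
\]
The equality comes from conditioning on $V$ instead, and the last step is
Lemma~\ref{lem:chi}. Finally, $3^k\binom pk\le(3ep/k)^k\le\delta e^t$.
\end{proof}

\subsection{Testing with $\lk$}

\begin{theorem}\label{th:up}
Suppose that
\[
\bar\theta:=4\sqrt{\frac tn}+4\frac tn+4\sqrt{\frac{\log(1/\delta)}n}\le1
\]
and $\theta>\bar\theta$. Then $\tau_0<\tau_1$, and for each
$\tau\in[\tau_0,\tau_1]$ the test $\psi=\mathbf 1\{\lk(\Sh)>\tau\}$ satisfies
$r(\psi)\le\delta$.
\end{theorem}

\begin{proof}
Let $s=\sqrt{\log(1/\delta)/n}$. Since $\bar\theta\le1$, we have $s\le1/4$ and
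\[
\tau_1>(1+\bar\theta)(1-2s)\ge1+\bar\theta-4s=\tau_0 .
\]
Propositions~\ref{prop:H1} and~\ref{prop:H0} bound the two errors.
\end{proof}

The proof also covers the composite hypotheses of [BR, Section~2]. For a null
covariance with $\lk(\Sigma_0)\le1$, take $A=\Sh-\Sigma_0$ in
Proposition~\ref{prop:H0}. Given $V$, the variable $V^\top AV$ has the law of
$(V^\top\Sigma_0V)(Y-1)$, so the equality in the display becomes an upper bound.
For an alternative with $\lk(\Sigma_1)\ge1+\theta$, let $v$ in
Proposition~\ref{prop:H1} be a direction that attains $\lk(\Sigma_1)$.

\section{Minimax lower bounds}\label{sec:low}

\begin{theorem}\label{th:low}
Let $0<\nu<1/2$ and $C_\nu=\log\bigl(1+16\nu^2/(1-4\nu^2)\bigr)$. If
\[
\theta\le\sqrt{\frac{k\log(1+C_\nu p/k^2)}n}\wedge\frac1{\sqrt2},
\]
then every test satisfies $r(\psi)\ge1/2-\nu$.
\end{theorem}

We first reduce the claim to a bound on the overlap of two random spikes.

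\begin{lem}\label{lem:overlap}
Let $\theta^2\le1/2$, and let $u,v$ be i.i.d.\ with values in a finite subset of
$\cB_0(k)$. If
\[
M:=\E\exp\bigl(\tfrac34n\theta^2(u^\top v)^2\bigr)\le e^{C_\nu},
\]
then every test satisfies $r(\psi)\ge1/2-\nu$.
\end{lem}

\begin{proof}
Fix $u,v$ for the moment, and put $\rho=u^\top v$. Since $\Pro_v$ is the law of
$Z+\sqrt\theta\,gv$ with $Z\sim\Pro_0$, its density with respect to $\Pro_0$ is
$\ell_v(x)=\E_g\exp(\sqrt\theta\,g\,v^\top x-\theta g^2/2)$. Integrating over
$x$, then $h$, then $g$ by~\eqref{eq:gauss},
\[
\E_0[\ell_u\ell_v]=\E\,e^{\theta\rho gh}=\E\,e^{\theta^2\rho^2g^2/2}
=(1-\theta^2\rho^2)^{-1/2}\le e^{3\theta^2\rho^2/4}.
\]
The last step uses $e^{-3s/2}\le1-s$, which holds at $s=0$ and $s=1/2$, and
hence in between by convexity. Therefore
$L=\E_v\prod_{i=1}^n\ell_v(X_i)$, where only $v$ is averaged, satisfies
$\E_0L=1$ and $\E_0L^2\le M\le e^{C_\nu}$.

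Suppose that $r(\psi)<1/2-\nu$. Then $\alpha=\E_0\psi<1/2-\nu$ and
$\E_0[L\psi]>1/2+\nu$. In particular $\alpha(1-\alpha)\le1/4-\nu^2$, and the
Cauchy--Schwarz inequality gives the contradiction
\[
2\nu<\E_0[L\psi]-\alpha=\E_0[(L-1)(\psi-\alpha)]
\le\sqrt{(e^{C_\nu}-1)\,\alpha(1-\alpha)}\le2\nu.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:low}]
Let $S,T$ be independent uniform $k$-sets, and let $R=|S\cap T|$. A given set of
$j\le k$ indices lies in $T$ with probability
$\prod_{i=0}^{j-1}\frac{k-i}{p-i}\le(k/p)^j$. Hence, for $b\ge0$,
\begin{equation}\label{eq:binom}
\E(1+b)^R=\E\sum_{J\subset S}b^{|J|}\,\mathbf 1\{J\subset T\}\le(1+bk/p)^k.
\end{equation}
Let $u,v$ be the indicator vectors of $S,T$ divided by $\sqrt k$, and put
$\mu=n\theta^2/k$. Then $(u^\top v)^2=(R/k)^2\le R/k$, and
$e^\mu\le1+C_\nu p/k^2$ by assumption. Thus
\[
M\le\E\,e^{\mu R}\le(1+C_\nu/k)^k\le e^{C_\nu},
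\]
and Lemma~\ref{lem:overlap} applies.
\end{proof}

Theorem~\ref{th:low} contains [BR, Theorem~5.1]. Indeed, there is nothing to
prove for $\nu\ge1/2$, and the constant in [BR, (5.5)] is the logarithm of the
smaller of $1+8\nu^2$ and $\log(e/(2-4\nu))$. Both numbers are at most
$e^{C_\nu}$. This is clear for the first, and for the second
\[
\log\frac e{2-4\nu}\le\frac1{2-4\nu}\le\frac1{1-4\nu^2}\le e^{C_\nu}.
\]
As printed, the constant of BR is positive only for $\nu>1/4$. Taking the larger
of the two numbers repairs this, and our theorem covers that version as well.

\section{Matching bounds for all sparsity levels}\label{sec:gap}

With the signed prior of \citet{CMW}, the same two tools give $p/k$ in place of
$p/k^2$.

\begin{theorem}\label{th:gap}
Let $0<\nu\le1/4$. If
\[
\theta\le\sqrt{\frac{k\log(1+8\nu^2p/k)}n}\wedge\frac1{\sqrt2},
\]
then every test satisfies $r(\psi)\ge1/2-\nu$.
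\end{theorem}

\begin{proof}
For all $\mu,y\ge0$,
\begin{equation}\label{eq:cosh}
\cosh(2\sqrt{\mu y})-1=2\sinh^2\!\sqrt{\mu y}
\le2\bigl(e^{\sqrt{\mu y}}-1\bigr)^2\le2(e^\mu-1)(e^y-1),
\end{equation}
where the last step is the Cauchy--Schwarz inequality for
$\sum_{j\ge1}\mu^{j/2}y^{j/2}/j!$.

Keep the notation of the proof of Theorem~\ref{th:low}, but multiply the entries
of $u$ and $v$ by independent uniform signs. Then $u^\top v=W/k$, where, given
$R$, the variable $W$ is a sum of $R$ independent uniform signs. Put
$y=3g^2/(8k)$ and $c=16\nu^2\le1$. The assumption says that
$2(e^\mu-1)\le cp/k$. Linearizing the square by~\eqref{eq:gauss} in the usual
way, we get
\begin{align*}
M=\E\,e^{3\mu W^2/(4k)}
&=\E\,e^{\sqrt{3\mu/(2k)}\,gW}
=\E\bigl[\cosh(2\sqrt{\mu y})^R\bigr]\\
&\le\E\bigl[(1-c+ce^y)^k\bigr]
\le1-c+c\,\E\,e^{3g^2/8}=1+c.
\end{align*}
The first inequality is~\eqref{eq:cosh} followed by~\eqref{eq:binom},
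conditionally on $g$. The second is the convexity of $x\mapsto x^k$ on
$[0,\infty)$. Since $1+c\le e^{C_\nu}$, Lemma~\ref{lem:overlap} applies.
\end{proof}

By concavity, $\log(1+8\nu^2p/k)\ge8\nu^2\log(1+p/k)$. Take the smallest
admissible $t$ in Theorem~\ref{th:up}, and suppose that $\bar\theta\le1$. For
fixed $\delta$ and $\nu$, the levels in Theorems~\ref{th:up} and~\ref{th:gap}
are then both of order $\sqrt{(k/n)\log(ep/k)}$, for every $1\le k\le p$.

\appendix
\setcounter{section}{1}
\setcounter{lem}{0}
\section*{Appendix: A technical lemma}

The following bounds are those of \citet[Lemma~1]{LM}. We include the standard
Chernoff argument.

\begin{lem}\label{lem:chi}
If $nY\sim\chi^2_n$ and $x>0$, then
\[
\Pro\Bigl(Y\ge1+2\sqrt{x/n}+2x/n\Bigr)\le e^{-x},\qquad
\Pro\Bigl(Y\le1-2\sqrt{x/n}\Bigr)\le e^{-x}.
\]
\end{lem}

\begin{proof}
For $y>0$ and $s=1-1/y$, formula~\eqref{eq:gauss} gives
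\[
\E\,e^{ns(Y-y)/2}=e^{-n(y-1-\log y)/2}.
\]
By Markov's inequality, this bounds $\Pro(Y\ge y)$ if $y\ge1$, and
$\Pro(Y\le y)$ if $y\le1$. With $a=\sqrt{x/n}$, it remains to check that
$y-1-\log y\ge2a^2$ at the two thresholds. For $y=1+2a+2a^2$, use $y\le e^{2a}$.
For $y=1-2a>0$, use $\log y\le-2a-2a^2$. If $1-2a\le0$, the second probability
is zero.
\end{proof}

\end{document}
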